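\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\cA{{\mathcal{A}}}
\def\cB{{\mathcal{B}}}
\def\cE{{\mathcal{E}}}
\def\cN{{\mathcal{N}}}
\def\BE{{\mathbb{E}}}
\def\BI{{\mathbb{I}}}

\title{Robust Decentralized Multi-armed Bandits Revisited:\\ One Short Proof for Corruptions and Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeMABAR, due to Hu, Wang and Chen, is an algorithm for decentralized cooperative multi-agent multi-armed bandits (DeCMA2B). Their main theorem says that corruption adds only a linear term to each agent's regret, and adds nothing when few agents are attacked. We give a short proof of both statements from one concentration bound and one scalar recursion. The proof removes two logarithmic factors from one term of the bound and extends to Byzantine agents in a few lines. Our bound contains an additive constant that depends only on the network, a kind of term that the original paper suppresses. We show that this constant cannot be dropped: without it the theorem is false, even when there is no corruption.
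\end{abstract}

\section{Introduction}

In DeCMA2B, $V$ agents on a graph play the same $K$-armed bandit and exchange observations with nearby agents. Sharing lowers each agent's regret, but it also lets bad data spread. Hu, Wang and Chen~\cite{hwc} designed DeMABAR to resist an adversary who corrupts a fraction $\beta$ of the agents with total budget $C$. The algorithm has a tolerance parameter $\alpha<1/2$. Their main theorem bounds the individual regret independently of $C$ if $\beta\le\alpha$, and with an additive term linear in $C$ otherwise.

The only proof we know of is the original one. It treats the two regimes separately, using ten lemmas and five cases for the regret, and five more lemmas handle Byzantine agents. This suggests a question:

\textit{Can one short argument explain all of these guarantees?}

We give such an argument, for the same algorithm with the same parameters. Table~\ref{tab} compares the bounds. Our contributions are as follows.
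\begin{itemize}
\item We prove the main theorem of~\cite{hwc} (Theorem~\ref{thm:main}) by tracking one number $\rho_m$, the worst excess error of any gap estimate in the network after epoch $m$. Apart from fresh corruption, $\rho_m$ is multiplied by at most $3/16$ per epoch, while epoch lengths grow only by a factor of $4$. If $\beta\le\alpha$, it stays at zero. The only probabilistic tools are Hoeffding's lemma and Markov's inequality.
\item The same argument gives the Byzantine guarantee (Theorem~\ref{thm:byz}).
\item We settle how the theorem must be read. Terms independent of the horizon $T$ are suppressed in~\cite{hwc}. We bound them by $O(2^d)$, where $d$ is the largest neighborhood size, and show that $2^{\Omega(d)}$ is necessary (Proposition~\ref{prop:lb}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand\arraystretch{1.8}
\begin{tabular}{|c|c|c|}
\hline
Analysis & Regret if $\beta\le\alpha$ & Extra term if $\beta>\alpha$\\
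\hline
\cite[Theorem 1]{hwc} & $\sum_{\Delta_k>0}\frac{\ln^2(VT)}{v_i\Delta_k}+\frac{K\ln^2(VT)\ln(1/\Delta)}{v_{\min}\Delta}$ & $C/v_{\min}$\\
\hline
Theorem~\ref{thm:main} & $\sum_{\Delta_k>0}\frac{\ln^2(VT)}{v_i\Delta_k}+\frac{K\ln(VT)}{v_{\min}\Delta}$ & $C/v_{\min}$\\
\hline
\end{tabular}
\caption{Individual regret of DeMABAR, up to a factor $O(1/(1-2\alpha))$ and additive terms independent of $T$. As usual, $\ln(1/\Delta)$ is read as at least $1$. Both rows have communication cost $O(wV\ln(VT))$.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Bandits with Adversarial Corruptions.}
The corruption model is due to Lykouris et al.~\cite{lyk}. DeMABAR descends from BARBAR~\cite{gkt}, by way of variants with fixed epoch lengths~\cite{gha,hc}. We keep the plan of Gupta et al.~\cite{gkt}: control the gap estimates by induction, and charge their errors to geometrically discounted corruption. Their analysis and that of~\cite{hwc} bound noise and corruption by two different inequalities, and prove upper and lower gap estimates in turn. We merge the first pair by a standard exponential-moment calculation in the style of~\cite{fre}, and the second pair through $\rho_m$. The observation that accurate gap estimates of two agents differ by a factor of at most $4$ comes from~\cite[Lemma 7]{hwc}; we reprove it.

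\paragraph{Byzantine Agents and Trimmed Means.}
Zhu et al.~\cite{zhu} used a sample-count test followed by trimming in decentralized bandits. Comparing a trimmed mean with honest order statistics is standard; see~\cite[Lemma 2]{xie}. Asking that every large subset of the data have an accurate mean is the \emph{resilience} criterion of Steinhardt et al.~\cite{scv}. Lower bounds in related server-based models~\cite{mit,yin} show that a constant fraction of adversaries limits the gain from collaboration. Proposition~\ref{prop:lb} is different in that it concerns DeMABAR alone and needs no adversary.

\section{Preliminaries}

\subsection{Problem Setup}

\paragraph{Multi-agent multi-armed bandits}
The agents are the vertices of a connected graph on $[V]$ with diameter $D$. In round $t\le T$, agent $i$ has a reward vector $r_{i,t}\in[0,1]^K$ with mean $(\mu_1,\dots,\mu_K)$. These vectors are independent across agents and rounds. Let $k^*$ be a best arm, $\Delta_k=\mu_{k^*}-\mu_k$, and $\Delta=\min_{\Delta_k>0}\Delta_k$. If agent $i$ pulls arm $k_{i,t}$ in round $t$, its regret is $R_i(T)=\BE\sum_{t\le T}\Delta_{k_{i,t}}$. The communication cost is the number of pairs $(i,t)$ such that $i$ broadcasts in round $t$.

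\paragraph{Adversarially corrupted setting}
In each round the adversary sees the history and the current reward vectors, and replaces each $r_{i,t}$ by some $\tilde r_{i,t}\in[0,1]^K$. The agents then draw their arms independently, and agent $i$ observes $\tilde r_{i,t}(k_{i,t})$. (The range $[0,1]$ is explicit in~\cite{gkt} and is used in the proofs of~\cite{hwc}.) The amounts $c_{i,t}=\|\tilde r_{i,t}-r_{i,t}\|_\infty$ sum to at most $C$. In each epoch, at most a fraction $\beta$ of each neighborhood $\cN(i)$, defined below, is corrupted. The agents know neither $C$ nor $\beta$. If $C$ is random, our bounds hold with $\BE[C]$.

\paragraph{Byzantine setting}
Here rewards are not corrupted. Instead, up to a fraction $\alpha$ of each normal agent's neighborhood may act and report arbitrarily. Only the regret of normal agents counts.

\subsection{Notation}
Fix a collaboration distance $w\in[D]$ and a tolerance $\alpha\in[0,1/2)$. Let $\cN(i)$ be the set of agents within distance $w$ of $i$, including $i$. Put
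\[
\theta=1-2\alpha,\qquad d_i=|\cN(i)|,\qquad d=\max_i d_i,\qquad v_i=\min_{j\in\cN(i)}d_j,\qquad v_{\min}=\min_i d_i .
\]
The last two are written $v_i^w$ and $v_{\min}^w$ in~\cite{hwc}. By symmetry of distance, $v_j\le d_i$ whenever $j\in\cN(i)$. Also $w\le d$, as one sees at an endpoint of a shortest path of length $D$.

\section{Algorithm}

\subsection{DeCMA2B with Adversarial Corruptions}

Algorithm~\ref{alg} restates DeMABAR together with its filter.\footnote{The pseudocode in~\cite{hwc} has three misprints, which we resolve as its text and appendix do. The epoch length grows as $4^{m-1}$, not $2^{m-1}$. The count test discards agents with too few pulls, not too many. The trimming level $f$ is rounded down after halving.} A leader always exists. In epoch $1$ every arm qualifies, and later the arm attaining $r^{m-1}_{i,*}$ does.

\begin{algorithm}[t]
\caption{DeMABAR~\cite{hwc}, as run by agent $i$}
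\label{alg}
\begin{algorithmic}[1]
\STATE Set $\lambda=2^9\ln(2VT)$, and $\Delta^0_{i,k}=1$ for all $k$.
\FOR{epoch $m=1,2,\dots$}
\STATE Set $L_m=\lambda K4^{m-1}/(\theta v_{\min})$ and $N_m=\lceil L_m\rceil$.
\STATE Choose a \emph{leader} $k_i^m$ with $\Delta^{m-1}_{i,k_i^m}=2^{-(m-1)}$.
\STATE For $k\ne k_i^m$, set $\tilde n^m_{i,k}=\frac{\lambda}{\theta v_i}\min\{16(\Delta^{m-1}_{i,k})^{-2},\,4^{m-1}\}$. Set $\tilde n^m_{i,k_i^m}=N_m-\sum_{k\ne k_i^m}\tilde n^m_{i,k}$.
\STATE \emph{Sampling:} for $N_m$ rounds, pull arm $k$ with probability $\tilde n^m_{i,k}/N_m$. Let $S^m_{i,k}$ be the total reward observed from arm $k$.
\STATE \emph{Communication:} for $w$ rounds, pull the leader and relay messages. This delivers $\tilde n^m_{j,k}$ and the \emph{report} $X^m_{j,k}=S^m_{j,k}/\tilde n^m_{j,k}$ for all $j\in\cN(i)$ and all $k$.
\FOR{each arm $k$}
\STATE \emph{Count test:} let $\cA=\{j\in\cN(i):\tilde n^m_{j,k}\ge\lambda(\Delta^{m-1}_{i,k})^{-2}/(\theta d_i)\}$.
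\STATE If $|\cA|<\theta d_i$, reset $\cA=\cN(i)$.
\STATE Let $f=\lfloor(|\cA|-\theta d_i)/2\rfloor$. Form $\cB$ from $\cA$ by deleting the agents with the $f$ largest and the $f$ smallest reports.
\STATE Set $r^m_{i,k}=\min\{1,\frac1{|\cB|}\sum_{j\in\cB}X^m_{j,k}\}$.
\ENDFOR
\STATE Set $r^m_{i,*}=\max_k\{r^m_{i,k}-\frac18\Delta^{m-1}_{i,k}\}$, and $\Delta^m_{i,k}=\max\{2^{-m},r^m_{i,*}-r^m_{i,k}\}$ for all $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Filtering mechanism}
Whichever branch the filter takes, it averages at least $\theta d_i$ reports. We show that \emph{every} such average is accurate, up to the corruption it contains. We measure accuracy by the largest gap estimate for that arm in the whole network, so the reset needs no separate treatment.

\paragraph{Robustness in the two regimes}
For arbitrary $\beta$, we apply this accuracy bound to $\cB$ itself. For $\beta\le\alpha$, we apply it to two uncorrupted sets whose averages enclose that of $\cB$. The rest of the proof, given in Appendices~\ref{app:aux} and~\ref{app:main}, is common to both regimes.

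\begin{theorem}\label{thm:main}
Let $\Gamma=2w\log_2d+2^d$. Under adversarial corruptions, DeMABAR has communication cost $O(wV\ln(VT))$, and the following holds for every agent $i$ and horizon $T$.
If $\beta\le\alpha$, then
\[
R_i(T)\le O\Bigg(\frac{\ln(VT)}{1-2\alpha}\bigg(\sum_{\Delta_k>0}\frac{\ln(VT)}{v_i\Delta_k}+\frac{K}{v_{\min}\Delta}\bigg)\Bigg)+\Gamma .
\]
If $\beta>\alpha$, the same bound holds with the additional term
\[
O\bigg(\frac{C}{(1-2\alpha)v_{\min}}\bigg).
\]
All implied constants are absolute. When $T\ge2^d$, the summand $2^d$ can be dropped from $\Gamma$.
\end{theorem}

\begin{remark}
This implies Theorem~1 of~\cite{hwc} under that paper's convention of omitting terms independent of $T$. The convention is stated in its Table~1, and its proof omits $(w-1)\ln(wV/\Delta)$ in this way. For $T\ge d^d$ no convention is needed: then $\ln^2(T)/v_i\ge d\ln^2d$, so the first term absorbs $2w\log_2d$.
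\end{remark}

One might hope for the bound with absolute constants and no additive term, for all $V$ and $T$. That statement is false, as the next result shows. Its proof is in Appendix~\ref{app:lb}.

\begin{proposition}\label{prop:lb}
Take the complete graph with $V$ divisible by $3$, and let $w=1$ and $\alpha=1/3$. Let there be two arms, with deterministic rewards $\mu_1=3/4$ and $\mu_2=1$, and no corruption. Break ties for the leader in favor of arm $1$. If $V\ge1000\lambda$, then $R_i(T)\ge T/10$ for every agent $i$.
\end{proposition}

\begin{remark}
Take $V$ large and $T=\lfloor e^{V/512000}/(2V)\rfloor$. The regret is then $2^{\Omega(V)}$, while the $O(\cdot)$ terms of Theorem~\ref{thm:main} and of~\cite[Theorem 1]{hwc} are $O(V)$. Since $d=V$, an additive term exponential in $d$ is necessary in both regimes. It is not visible in~\cite{hwc} because Lemmas~4 and~8 there apply a Chernoff bound as if the reports that survive trimming were chosen independently of the data.
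\end{remark}

\subsection{DeCMA2B with Byzantine Agents}

Following~\cite{hwc}, we take $w=1$, so that no message is relayed. The proof is in Appendix~\ref{app:byz}.

\begin{theorem}\label{thm:byz}
In the Byzantine setting, the normal agents have communication cost $O(V\ln(VT))$, and each of them satisfies the bound of Theorem~\ref{thm:main} for $\beta\le\alpha$.
\end{theorem}

\section{Conclusion}

The guarantees of DeMABAR follow from two facts: all large averages of reports are accurate, and the error of the gap estimates shrinks faster than the epochs grow. The full gain from collaboration appears once $\ln T$ is at least of the order of the neighborhood size. On much larger neighborhoods, trimming can discard every observation of a rarely pulled arm, and the regret can be linear.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

Let $M$ be the number of epochs begun by round $T$; it is deterministic. Since $L_m\ge4^m/d\ge4^m/V$, and $L_m\le T$ for $m<M$, we have $M\le2\ln(2VT)$.

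Call a set $H\subseteq\cN(i)$ \emph{large} if $|H|\ge\theta d_i$. The set $\cB$ is always large, by the choice of $f$. Write $X^m_k(H)$ for the average of $X^m_{j,k}$ over $j\in H$. Write $C_m(H)$ for the sum of $c_{j,t}$ over $j\in H$ and the sampling rounds $t$ of epoch $m$, and put $C_m=C_m([V])$.

All reward estimates lie in $[0,1]$, so all gap estimates do too. Define
\[
\sigma^m_k=\max\Big\{2^{-(m-1)},\ \tfrac14\max_{j}\Delta^{m-1}_{j,k}\Big\}\le1 .
\]
Agent $j$ allots each non-leader at most $\lambda4^{m-1}/(\theta v_j)\le N_m/K$ pulls, so its leader gets at least $N_m/K$. Hence for every arm $k$, leader or not,
\begin{equation}\label{eq:count}
\tilde n^m_{j,k}\ge\frac{\lambda}{\theta v_j(\sigma^m_k)^2}\ge\frac{\lambda}{\theta d_i(\sigma^m_k)^2}\qquad\text{for all }j\in\cN(i).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\cE$ be the event that, for all $m<M$, all $i$ and $k$, and all large $H\subseteq\cN(i)$,
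\[
|X^m_k(H)-\mu_k|\le\frac{\sigma^m_k}{8}+\frac{C_m(H)}{\theta v_{\min}L_m}.
\]
Then $\Pr[\cE^c]\le2^{d+1}VKMe^{-\lambda/256}$.
\end{lemma}

\begin{proof}
Fix $m,i,k,H$ and condition on the history before epoch $m$. This determines $\sigma=\sigma^m_k$ and every $\tilde n^m_{j,k}$. Put $n=\lambda/(\theta d_i\sigma^2)$, $q=n/N_m$ and $s=\pm\sigma/16$. By~\eqref{eq:count}, we have $q\le1$ and
\[
Z_{j,t}:=\frac{n}{\tilde n^m_{j,k}}\,\BI\{k_{j,t}=k\}\,\tilde r_{j,t}(k)\in[0,1]
\]
for $j\in H$ and every sampling round $t$. Let $W_t=\sum_{j\in H}\big(s(Z_{j,t}-q\mu_k)-|s|qc_{j,t}\big)$.

Given the past and the true and corrupted rewards of round $t$, the $Z_{j,t}$ are independent with means $q\tilde r_{j,t}(k)$. Since $e^{sz}\le1+(s+\frac34s^2)z$ for $z\in[0,1]$, the conditional mean of $e^{W_t}$ is at most
\[
\prod_{j\in H}\exp\Big(qs(\tilde r_{j,t}(k)-\mu_k)-q|s|c_{j,t}+\tfrac34qs^2\Big)\le\prod_{j\in H}\exp\Big(qs(r_{j,t}(k)-\mu_k)+\tfrac34qs^2\Big).
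\]
Hoeffding's lemma~\cite{hoe} states that $\BE e^{u(Y-\BE Y)}\le e^{u^2/8}$ for $Y\in[0,1]$ and real $u$. Averaging over the independent true rewards therefore gives $\BE[e^{W_t}\mid\text{past}]\le e^{qs^2|H|}$. Over the $N_m$ rounds we get $\BE\exp(\sum_tW_t)\le e^{ns^2|H|}$.

By Markov's inequality, except with probability $e^{-ns^2|H|}\le e^{-\lambda/256}$,
\[
2ns^2|H|\ \ge\ \sum_tW_t\ =\ n|H|\bigg(s\big(X^m_k(H)-\mu_k\big)-\frac{|s|\,C_m(H)}{|H|N_m}\bigg).
\]
Divide by $n|H||s|$ and use $|H|N_m\ge\theta v_{\min}L_m$. A union bound over the two signs, over $m,i,k$, and over at most $2^d$ sets $H$ finishes the proof.
\end{proof}

\section{Stochastic Bandits with Adversarial Corruptions}\label{app:main}

For $0\le m<M$, let $\rho_m$ be the smallest nonnegative number such that
\begin{equation}\label{eq:rho}
|\Delta^m_{i,k}-\Delta_k|\le\tfrac15\Delta_k+2^{-m}+\rho_m\qquad\text{for all }i,k .
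\end{equation}
Then $\rho_0=0$ and $\rho_m\le1$. Since $2^{-m}\le\Delta^m_{i,k}$, rearranging~\eqref{eq:rho} gives
\begin{equation}\label{eq:gap}
\Delta_k\le\tfrac52\Delta^m_{i,k}+\tfrac54\rho_m\le4\max\{\Delta^m_{i,k},\rho_m\}.
\end{equation}

\begin{lemma}\label{lem:rec}
On $\cE$, for $1\le m<M$,
\[
\rho_m\le\frac3{16}\rho_{m-1}+\frac{2C_m}{\theta v_{\min}L_m}.
\]
If $\beta\le\alpha$, then on $\cE$ we have $\rho_m=0$ for all $m<M$.
\end{lemma}

\begin{proof}
Write $\varepsilon=2^{-(m-1)}$ and $\rho=\rho_{m-1}$. We first show that, for $\gamma\ge0$,
\begin{equation}\label{eq:step}
|r^m_{i,k}-\mu_k|\le\tfrac18\sigma^m_k+\gamma\ \text{ for all }i,k\qquad\Longrightarrow\qquad\rho_m\le\tfrac3{16}\rho+2\gamma .
\end{equation}
By~\eqref{eq:rho}, $\sigma^m_k\le\Delta_k+\varepsilon+\rho/4$. So $|r^m_{i,k}-\mu_k|\le\Delta_k/8+\eta$, where $\eta=\varepsilon/8+\rho/32+\gamma$. In particular, no $r^m_{i,k}$ exceeds $\mu_{k^*}+\eta$. Also $\Delta^{m-1}_{i,k^*}\le\varepsilon+\rho$ by~\eqref{eq:rho}. Hence
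\[
\mu_{k^*}-\eta-\tfrac18(\varepsilon+\rho)\le r^m_{i,*}\le\mu_{k^*}+\eta ,
\]
and therefore
\[
|r^m_{i,*}-r^m_{i,k}-\Delta_k|\le\tfrac18\Delta_k+2\eta+\tfrac18(\varepsilon+\rho)\le\tfrac15\Delta_k+2^{-m}+\tfrac3{16}\rho+2\gamma .
\]
The final bound survives when $r^m_{i,*}-r^m_{i,k}$ is raised to $2^{-m}$, because $2^{-m}-\Delta_k\le2^{-m}$. This proves~\eqref{eq:step}.

\emph{Arbitrary $\beta$.} Apply $\cE$ to $H=\cB$. Truncation at $1$ cannot increase the distance to $\mu_k$, so~\eqref{eq:step} applies with $\gamma=C_m/(\theta v_{\min}L_m)$.

\emph{The case $\beta\le\alpha$.} Assume inductively that $\rho=0$. By~\eqref{eq:rho} and~\eqref{eq:gap}, for all $i,j,k$,
\begin{equation}\label{eq:four}
\Delta^{m-1}_{j,k}\le\tfrac65\Delta_k+\varepsilon\le4\Delta^{m-1}_{i,k}.
\end{equation}
Thus $\sigma^m_k\le\Delta^{m-1}_{i,k}$, and by~\eqref{eq:count} all of $\cN(i)$ passes the count test. So $f=\lfloor\alpha d_i\rfloor$, and at most $f$ members of $\cA$ are corrupted.

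Among the $|\cB|+f$ largest reports in $\cA$, some $|\cB|$ therefore come from a set $H^+$ of uncorrupted agents. The reports of $\cB$ are the lowest $|\cB|$ of these $|\cB|+f$, so $X^m_k(\cB)\le X^m_k(H^+)$. Symmetrically, $X^m_k(\cB)\ge X^m_k(H^-)$ for an uncorrupted set $H^-$ of the same size. Both sets are large and $C_m(H^\pm)=0$. Hence~\eqref{eq:step} applies with $\gamma=0$, giving $\rho_m=0$.
\end{proof}

The last lemma does not assume $\cE$.

\begin{lemma}\label{lem:reg}
Let $P=\sum_{m=1}^{M-1}L_m\rho_m$. Then
\[
R_i(T)\le\frac{256\lambda M}{\theta v_i}\sum_{\Delta_k>0}\frac1{\Delta_k}+\frac{96L_1}{\Delta}+48\,\BE[P]+2w\log_2d .
\]
\end{lemma}

\begin{proof}
An epoch with $L_m<w$ lasts at most $2w$ rounds. It has $4^m\le dL_m<d^2$, so such epochs cost at most $2w\log_2d$ in total.

Any other epoch lasts at most $N_m+w\le3L_m$ rounds. Condition on the history before it. The arms with $\Delta_k\le4\rho_{m-1}$ together cost at most $12L_m\rho_{m-1}$, and these amounts sum over $m$ to at most $48P$. By~\eqref{eq:gap}, every remaining arm has $0<\Delta_k\le4\Delta^{m-1}_{i,k}$. If it is not the leader, its expected cost in the epoch is at most
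\[
\Delta_k\tilde n^m_{i,k}\le\frac{256\lambda}{\theta v_i\Delta_k}.
\]
If it is the leader, then $\Delta\le\Delta_k\le4\cdot2^{-(m-1)}$, and it costs at most $3L_m\Delta_k\le12L_12^{m-1}$. Summing this over the epochs with $2^{m-1}\le4/\Delta$ gives at most $96L_1/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each agent broadcasts in at most $w$ rounds per epoch, so the communication cost is at most $wVM$. If $T<2^d$, then $R_i(T)\le T\le\Gamma$. Assume now that $T\ge2^d$.

On $\cE$, multiply the recursion of Lemma~\ref{lem:rec} by $L_m$ and sum over $m$. Since $L_{m+1}=4L_m$ and $\rho_0=0$, this gives
\[
P\le\frac34P+\frac{2C}{\theta v_{\min}},\qquad\text{that is,}\qquad P\le\frac{8C}{\theta v_{\min}} .
\]
If $\beta\le\alpha$, then $P=0$ on $\cE$. In all cases $P\le\sum_{m<M}N_m\le T$. Since $e^{-\lambda/256}=(2VT)^{-2}$, Lemma~\ref{lem:conc} shows that $\cE^c$ contributes to $48\,\BE[P]$ at most
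\[
48T\Pr[\cE^c]\le\frac{24KM}{V}\cdot\frac{2^d}{T}\le L_1 .
\]
Lemma~\ref{lem:reg} now yields
\begin{equation}\label{eq:final}
R_i(T)\le\frac{\lambda}{\theta}\bigg(\sum_{\Delta_k>0}\frac{256M}{v_i\Delta_k}+\frac{97K}{v_{\min}\Delta}\bigg)+\frac{384\,C}{\theta v_{\min}}\,\BI\{\beta>\alpha\}+2w\log_2d .
\end{equation}
Both $\lambda$ and $M$ are $O(\ln(VT))$, so the theorem follows.
\end{proof}

\begin{remark}
The condition $T\ge2^d$ only pays for the number of large sets. If $\alpha=0$, each neighborhood has just one large subset, and~\eqref{eq:final} holds for every $T$. For general $\alpha$, it holds for every $T$ if the algorithm is run with $\lambda=2^9\ln(2VT)+2^8d$.
\end{remark}

\section{Byzantine Setting}\label{app:byz}

\begin{proof}[Proof of Theorem~\ref{thm:byz}]
In the definitions of $\sigma^m_k$, $\rho_m$ and $\cE$, use only normal agents and sets of normal agents. Then $C_m(H)=0$. Byzantine reports need not be bounded, so we make two adjustments. First, $\cE$ imposes its inequality only when $\sigma^m_k\le1$. This condition is determined before epoch $m$, so Lemma~\ref{lem:conc} still holds. Second, we define $P$ with $\min\{\rho_m,1\}$ in place of $\rho_m$. Lemma~\ref{lem:reg} still holds because $\Delta_k\le1$.

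Suppose that $\cE$ holds and $\rho_{m-1}=0$. Then $\sigma^m_k\le1$ by~\eqref{eq:rho}. By~\eqref{eq:four} and~\eqref{eq:count}, every normal neighbor of a normal agent $i$ passes the count test, so there is no reset. Let $b\le\alpha d_i$ neighbors be Byzantine, and let $a\le b$ of them pass. Then
\[
|\cA|-\theta d_i=2\alpha d_i-b+a\ge2a,
\]
so $f\ge a$. The comparison with $H^\pm$ in Lemma~\ref{lem:rec} gives $\rho_m=0$. Thus $P=0$ on $\cE$, and we conclude as for Theorem~\ref{thm:main}.
\end{proof}

\section{Necessity of the Additive Term}\label{app:lb}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
All agents receive the same reports and so hold the same estimates. By~\eqref{eq:count}, everyone passes the count test, and $f=V/3$. Call epoch $m$ \emph{stuck} if the leader is arm $1$ and $\tilde n^m_{i,2}\le123\lambda/V$. Epoch $1$ is stuck, since $\tilde n^1_{i,2}=3\lambda/V$.

Condition on the history before a stuck epoch $m<M$, and let $Z$ count the pulls of arm $2$ by all agents in that epoch. It is a sum of independent indicators and has mean at most $123\lambda$. As $V\ge1000\lambda$,
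\[
\Pr[Z>V/3]\le2^{-V/3}\,\BE[2^Z]\le2^{-V/3}e^{123\lambda}\le e^{-100\lambda}.
\]
If $Z\le V/3$, then all but at most $f$ agents report $0$ for arm $2$ and at least $3/4$ for arm $1$. Trimming gives $r^m_{i,2}=0$ and $r^m_{i,1}\ge3/4$, so $\Delta^m_{i,2}\ge5/8>2^{-m}$. Arm $1$ is then the next leader, and $\tilde n^{m+1}_{i,2}\le48(8/5)^2\lambda/V\le123\lambda/V$. So epoch $m+1$ is stuck.

Each epoch is therefore stuck with probability at least $1-Me^{-100\lambda}\ge1/2$. In every round of a stuck epoch, agent $i$ pulls arm $1$ with probability at least $1-123\lambda/V\ge4/5$. Hence $R_i(T)\ge\frac12\cdot\frac45\cdot\frac14\,T=T/10$.
\end{proof}

\end{document}
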